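# Undecidability of an Intuitionistic Relational Syllogistic with *Only* and *Or*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pratt-Hartmann and Moss asked which syllogistic proof systems need *reductio ad absurdum*. We ask which syllogistic *arguments* need its classical form, that is, which valid arguments fail intuitionistically. We consider six sentence forms, each classically equivalent to a form of their ExpTime-complete fragment $\mathcal R^\dagger$, but phrased with *only* and *or* in place of negation. Intuitionistic validity for these forms is undecidable, even for classically valid arguments with a single disjunctive premise. Without the disjunctive form the problem is Tower-complete, hence decidable but not elementary. It remains so when nested terms, negated terms and objects with *every* are added. The same proofs show that global consequence in the intuitionistic modal logic IK is undecidable, and is Tower-complete for disjunction-free formulas.

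## 1 Introduction

De Morgan's objection to the traditional syllogistic was that it ignores reasoning about relations. Such reasoning is often indirect, as the following argument shows.

> Every goat eats only plants.
> Whatever eats some plant is a pest.
> Whatever eats only roses is a pest.
> *Therefore,* every goat is a pest.

Suppose that some goat is not a pest. It eats no plant, so it eats nothing. But then it eats only roses, and is a pest after all. We reject the supposition and draw the conclusion. The detour cannot be avoided: the argument is not intuitionistically valid.

Pratt-Hartmann and Moss [14] made the need for *reductio* a central question about the relational syllogistic. For each of six fragments, they asked whether a finite set of syllogistic rules is complete without it, with one final use of it, or with free use of it. These questions concern a format for proofs. In particular, a direct system may include any classically valid syllogism as a rule, including the one above.

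There is a companion question which concerns the arguments themselves. Classical natural deduction is intuitionistic natural deduction plus one rule, classical *reductio*, which infers $\phi$ from a refutation of $\neg\phi$. Given a valid syllogistic argument, can we tell whether it has a proof without that rule?

We show that in general we cannot. Our fragment $\mathcal A$ has five forms:

- *every $p$ is a $q$*;
- *every $p$ $r$s some $q$*, and *whatever $r$s some $q$ is a $p$*;
- *every $p$ $r$s only $q$s*, and *whatever $r$s only $q$s is a $p$*.

The fragment $\mathcal A^\vee$ adds *everything is a $p$ or a $q$*. Classically, both lie within $\mathcal R^\dagger$, so their validity problems are in ExpTime. We prove that intuitionistic validity is:

1. decidable for a large disjunction-free language $\mathcal C\supseteq\mathcal A$ (Theorem 3.6);
2. Tower-complete for both $\mathcal A$ and $\mathcal C$ (Theorem 5.2);
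3. undecidable for $\mathcal A^\vee$ (Theorem 6.2).

Both lower bounds use the affirmative reading of *only* given in Section 2, and both hold for classically valid arguments. They also apply outside the syllogistic. In particular, global consequence in Fischer Servi's modal logic IK is undecidable (Corollary 6.4), although its theorems form a decidable set.

The reason is as follows. Classically, the nouns in an argument record finitely many bits about an individual. Intuitionistically, they record finitely many elements of a Heyting algebra. The forms above can copy such elements from one individual to another, and can compute with them.

## 2 Preliminaries

### 2.1 The fragments

**The language $\mathcal C$.** Fix infinite sets of *nouns* $p,q,\ldots$ and *verbs* $r,s,\ldots$. The *terms* are given by
$$e,f ::= p \mid \bot \mid e\wedge f \mid e\to f \mid \exists(e,r)\mid \forall(e,r)\mid \mathsf O(e,r).$$
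We write $\neg e$ for $e\to\bot$. Each term $e$ stands for a first-order formula $e(x)$. The connectives are read pointwise, and the other constructions as follows.

| Term | Formula | Gloss |
|---|---|---|
| $\exists(e,r)$ | $\exists y\,(e(y)\wedge r(x,y))$ | $r$s some $e$ |
| $\forall(e,r)$ | $\forall y\,(e(y)\to r(x,y))$ | $r$s every $e$ |
| $\mathsf O(e,r)$ | $\forall y\,(r(x,y)\to e(y))$ | $r$s only $e$s |

The *sentences* of $\mathcal C$ are $\forall(e,f)$ and $\exists(e,f)$. They stand for $\forall x(e(x)\to f(x))$ and $\exists x(e(x)\wedge f(x))$.

**The fragments $\mathcal A$ and $\mathcal A^\vee$.** The fragment $\mathcal A$ consists of the sentences
$$\forall(p,q),\quad \forall(p,\exists(q,r)),\quad \forall(\exists(q,r),p),\quad \forall(p,\mathsf O(q,r)),\quad \forall(\mathsf O(q,r),p).$$
The fragment $\mathcal A^\vee$ adds the sentences $\mathsf{Or}(p,q)$, which stand for $\forall x(p(x)\vee q(x))$.

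In the notation of [14], $\mathsf O(q,r)$ is classically equivalent to $\forall(\bar q,\bar r)$, and $\mathsf{Or}(p,q)$ to $\forall(\bar p,q)$. Hence classical validity in $\mathcal A^\vee$ is in ExpTime [14, Theorem 6.3].

### 2.2 Semantics and complexity

We use ordinary first-order Kripke models. Such a model has a partially ordered set of worlds, non-empty domains that increase with the order, and atomic facts that persist upwards. We write $\Vdash$ for forcing.

A *sequent* $\Theta\Rightarrow\theta$ has a finite set of premises $\Theta$ and a conclusion $\theta$. It is *intuitionistically valid*, written $\Theta\models_i\theta$, if every world forcing $\Theta$ forces $\theta$. By Kripke's completeness theorem, this means that $\theta$ can be deduced from $\Theta$ without classical *reductio*.

The upward-closed subsets of a poset $W$ form a Heyting algebra $\mathrm{Up}(W)$ with top element $1=W$. Its implication is
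$$X\to Y=\{w : \text{every } v\ge w \text{ that lies in } X \text{ lies in } Y\}.$$
A *root* of $W$ is a least element. If $W$ has a root, then $X=1$ exactly when $X$ contains it.

Put $N_0=1$ and $N_{d+1}=2^{N_d}$. The class Tower consists of the problems decidable in time $N_{g(n)}$ on inputs of length $n$, for some elementary function $g$. Completeness for Tower is with respect to elementary many-one reductions, and no Tower-complete problem is elementary [17].

A *counter machine* is deterministic and has two counters, initially zero. In each non-final state it either increments a counter, or tests a counter and decrements it if it is non-zero. The next state may depend on the result of the test. There are two final states, one accepting and one rejecting.

From a Turing machine and an input one can construct, in elementary time, a counter machine that simulates the computation with elementary overhead [9]. In particular, acceptance by counter machines is $\Sigma^0_1$-complete.

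## 3 $\mathcal C$: a decision procedure

In this section, a *formula* is a propositional formula built with $\wedge,\to,\bot$, and $\vdash$ is intuitionistic propositional derivability. We need two known facts. The first is a form of Diego's theorem [2, 21]. We give a proof in order to exhibit the bound.

**Lemma 3.1.** *Up to equivalence, there are at most $N_{O(k)}$ formulas in $k$ letters.*

*Proof.* Call a world of a finite propositional Kripke model *critical* if it is maximal among the worlds refuting some letter, or maximal among those refuting $\bot$.

A world that is maximal among those refuting any formula is critical. This follows by induction on the formula. A maximal world refuting $\alpha\wedge\beta$ is a maximal world refuting one of the conjuncts. A maximal world refuting $\alpha\to\beta$ forces $\alpha$, and so is a maximal world refuting $\beta$.

A second induction now shows that deleting the non-critical worlds does not change forcing at the critical ones. Valuations increase strictly along a chain of critical worlds, so such a chain has at most $k+1$ members. By the finite model property, two inequivalent formulas therefore differ in a model of height at most $k+1$.

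Define the *type* of a world to be its valuation together with the set of types of strictly later worlds. Types determine forcing. The number $t_h$ of types of height at most $h$ satisfies $t_0=0$ and $t_{h+1}\le 2^{k+t_h}$. So there are at most $2^{t_{k+1}}$ inequivalent formulas. ∎

**Lemma 3.2 (Interpolation; see [15]).** *If $\Gamma_1,\Gamma_2\vdash\alpha$, then there is a formula $\iota$ such that $\Gamma_1\vdash\iota$ and $\Gamma_2,\iota\vdash\alpha$, and every letter of $\iota$ occurs both in $\Gamma_1$ and in $\Gamma_2\cup\{\alpha\}$.*

The point is that $\iota$ is again disjunction-free. Maehara's induction on cut-free proofs introduces a disjunction into the interpolant only at the left rule for $\vee$, and that rule does not occur here.

**The construction.** Fix a $\mathcal C$-sequent $\Theta\Rightarrow\theta$, and let $T$ be the set of its terms and their subterms. Introduce a letter $[e]_x$ for each $e\in T$ and each variable $x$. Introduce also *sentence letters* $[\forall(e,f)]$ and $[\exists(e,f)]$ for all $e,f\in T$. Throughout, clauses and rules that mention a term outside $T$ are omitted.

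Let $\delta_0(x)$ be the conjunction of the letters $[\sigma]$ for $\sigma\in\Theta$ and all of the following formulas:
$$
\begin{aligned}
&[\bot]_x\leftrightarrow\bot,\qquad [e\wedge f]_x\leftrightarrow([e]_x\wedge[f]_x),\qquad [e\to f]_x\leftrightarrow([e]_x\to[f]_x), &&(1)\\
&[\forall(e,f)]\wedge[e]_x\to[f]_x,\qquad [e]_x\wedge[f]_x\to[\exists(e,f)], &&(2)\\
&[\forall(e,r)]_x\wedge[\exists(e,f)]\to[\exists(f,r)]_x,\qquad [\forall(e,r)]_x\wedge[\mathsf O(f,r)]_x\to[\forall(e,f)], &&(3)\\
&[\forall(e,f)]\wedge\big([\exists(e,e)]\to[\forall(f,r)]_x\big)\to[\forall(e,r)]_x. &&(4)
\end{aligned}
$$
Let $\lambda_r(x,y)$ be the conjunction of all the formulas
$$[\mathsf O(e,r)]_x\to[e]_y \qquad\text{and}\qquad [e]_y\to[\exists(e,r)]_x.$$

Start with $\delta=\delta_0$, and strengthen $\delta(x)$ by the rules below for as long as this changes it up to equivalence. Here $y\ne x$, the formula $\phi$ contains only sentence letters and letters with subscript $x$, and $\chi$ contains only sentence letters.

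- (a) If $\phi,\ \delta(y),\ \lambda_r(x,y)\vdash[e]_y$, conjoin $\phi\to[\mathsf O(e,r)]_x$.
- (b) If $\delta(y),\ \lambda_r(x,y),\ [e]_y\vdash\phi$, conjoin $[\exists(e,r)]_x\to\phi$.
- (c) If $\chi,\ \delta(y),\ [e]_y\vdash[f]_y$, conjoin $\chi\to[\forall(e,f)]$.
- (d) If $\delta(y),\ [e]_y,\ [f]_y\vdash\chi$, conjoin $[\exists(e,f)]\to\chi$.

By Lemma 3.1 the process stops. From now on, $\delta$ denotes its result.

**Lemma 3.3.** *Suppose that $\delta(x)\in\Gamma$, and that $y\ne x$ occurs neither in $\Gamma$ nor in $\alpha$.*

- *(a) If $\Gamma,\delta(y),\lambda_r(x,y)\vdash[e]_y$, then $\Gamma\vdash[\mathsf O(e,r)]_x$.*
- *(b) If $\Gamma,\delta(y),\lambda_r(x,y),[e]_y\vdash\alpha$, then $\Gamma\vdash[\exists(e,r)]_x\to\alpha$.*
- *(c) If $\Gamma,\delta(y),[e]_y\vdash[f]_y$, then $\Gamma\vdash[\forall(e,f)]$.*
- *(d) If $\Gamma,\delta(y),[e]_y,[f]_y\vdash\alpha$, then $\Gamma\vdash[\exists(e,f)]\to\alpha$.*

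*Proof.* Apply Lemma 3.2. In (a) and (c), take $\Gamma_1=\Gamma$. In (b) and (d), take $\Gamma_2=\Gamma$. In (a) and (b), the interpolant contains only sentence letters and letters with subscript $x$. In (c) and (d), it contains only sentence letters. So it can serve as the $\phi$ or $\chi$ of the corresponding rule, and $\delta(x)$ entails the formula which that rule conjoins. ∎

Fix an uncountable supply of variables. A *diagram* is a triple $(D,E,\Gamma)$ such that:

- $D$ is a non-empty countable set of variables;
- $E$ is a set of *edges* $(x,r,y)$ with $x,y\in D$;
- $\Gamma$ is a consistent set of formulas with subscripts in $D$, containing $\delta(x)$ for each $x\in D$ and $\lambda_r(x,y)$ for each edge $(x,r,y)$.

Order the diagrams by componentwise inclusion. A diagram is *saturated* if it meets two further conditions:

- whenever $\Gamma\vdash[\exists(e,r)]_x$, there is an edge $(x,r,y)$ with $\Gamma\vdash[e]_y$;
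- whenever $\Gamma\vdash[\exists(e,f)]$, there is $y\in D$ with $\Gamma\vdash[e]_y\wedge[f]_y$.

**Lemma 3.4.** *Every diagram $(D,E,\Gamma)$ has a saturated extension which has no new edges between members of $D$, and which proves no new formulas with subscripts in $D$.*

*Proof.* To meet a requirement of the first kind, add a fresh variable $y$, the edge $(x,r,y)$, and the formulas $\delta(y)$, $\lambda_r(x,y)$ and $[e]_y$. For the second kind, add a fresh $y$ and the formulas $\delta(y)$, $[e]_y$ and $[f]_y$. By Lemma 3.3(b) and (d), neither step yields new consequences in the old letters. In particular, consistency is kept.

Treat all requirements, including those that arise along the way, in a sequence of length $\omega$. The union is the desired extension. ∎

Let the saturated diagrams be the worlds of a Kripke model. The domain of $w=(D,E,\Gamma)$ is $D$. For nouns $p\in T$, put $w\Vdash p(x)$ if $\Gamma\vdash[p]_x$. Put $w\Vdash r(x,y)$ if either $(x,r,y)\in E$, or
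$$\Gamma\vdash[\forall(e,r)]_x\wedge[e]_y\quad\text{for some } e.$$
In the latter case, (2) and (3) yield every conjunct of $\lambda_r(x,y)$. So in both cases,
$$w\Vdash r(x,y)\quad\text{implies}\quad\Gamma\vdash\lambda_r(x,y).\tag{5}$$

**Lemma 3.5.** *Let $w=(D,E,\Gamma)$ be a world. For $e\in T$ and $x\in D$, we have $w\Vdash e(x)$ if and only if $\Gamma\vdash[e]_x$. For each sentence letter $[\sigma]$, we have $w\Vdash\sigma$ if and only if $\Gamma\vdash[\sigma]$.*

*Proof.* We use induction on terms. The cases of nouns, $\bot$ and $\wedge$ are immediate.

*The term $e\to f$.* Derivability implies forcing, by (1). If $\Gamma\nvdash[e\to f]_x$, then $\Gamma,[e]_x\nvdash[f]_x$. Lemma 3.4 then gives a later world forcing $e(x)$ but not $f(x)$.

*The term $\exists(e,r)$.* Use saturation in one direction and (5) in the other.

*The term $\mathsf O(e,r)$.* Derivability implies forcing, by (5). Suppose that $\Gamma\nvdash[\mathsf O(e,r)]_x$. Add a fresh $y$, the edge $(x,r,y)$, and the formulas $\delta(y)$ and $\lambda_r(x,y)$. By Lemma 3.3(a), the result does not prove $[e]_y$, and so it is a diagram. Lemma 3.4 gives a later world forcing $r(x,y)$ but not $e(y)$.

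*The term $\forall(e,r)$.* Derivability implies forcing, by the interpretation of $r$. Conversely, suppose that $w$ forces this term of $x$. Take a fresh $y$ and put $\Gamma'=\Gamma\cup\{\delta(y),[e]_y\}$. We claim that, for some $f$,
$$\Gamma'\vdash[\forall(f,r)]_x\wedge[f]_y.$$
If $\Gamma'$ is inconsistent, take $f=e$. Otherwise apply Lemma 3.4 to $(D\cup\{y\},E,\Gamma')$. The resulting world forces $e(y)$, and hence $r(x,y)$. It has no edge $(x,r,y)$, so it proves the displayed formula for some $f$. Therefore $\Gamma'$ does too, and the claim holds.

Lemma 3.3(c) now gives $\Gamma\vdash[\forall(e,f)]$, and Lemma 3.3(d) gives $\Gamma\vdash[\exists(e,e)]\to[\forall(f,r)]_x$. By (4), $\Gamma\vdash[\forall(e,r)]_x$.

*Sentences.* For $\exists(e,f)$, use saturation and (2). For $\forall(e,f)$, derivability implies forcing by (2). If $\Gamma\nvdash[\forall(e,f)]$, then Lemmas 3.3(c) and 3.4 give a later world with an element that is forced to be an $e$ but is not forced to be an $f$. ∎

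**Theorem 3.6.** *Intuitionistic validity of $\mathcal C$-sequents is decidable, and belongs to Tower.*

*Proof.* We show that $\Theta\models_i\theta$ if and only if $\delta(x)\vdash[\theta]$.

Read each letter as the first-order formula that it names. Then $\Theta$ intuitionistically entails $\forall x\,\delta_0(x)$, and $r(x,y)$ entails $\lambda_r(x,y)$. The rules preserve the property that $\Theta$ entails $\forall x\,\delta(x)$: rules (a) and (c) by $\forall$-introduction, and rules (b) and (d) by $\exists$-elimination. Domains are non-empty, so $\delta(x)\vdash[\theta]$ implies $\Theta\models_i\theta$.

If $\delta(x)\nvdash[\theta]$, apply Lemma 3.4 to $(\{x\},\emptyset,\{\delta(x)\})$. By Lemma 3.5, the resulting world forces $\Theta$ but not $\theta$.

It remains to bound the time. The formula $\delta(x)$ has $k\le|T|+2|T|^2$ letters. Let $M\le N_{O(k)}$ be the number of equivalence classes of formulas in these letters. Representatives of depth at most $M$ can be found by closing the letters and $\bot$ under $\wedge$ and $\to$. The same applies to the sentence letters alone. The rules need only be tried on representatives, and they strengthen $\delta$ at most $M$ times. Since $\vdash$ is decidable in elementary time, the whole computation takes time elementary in $M$ and the size of the input. ∎

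## 4 Programs as sequents

Both lower bounds rest on one simulation. We first show that verbs can do the work of connectives. The device is adapted from the elimination of conjunctions in [14, Lemma 6.1].

Reserve a noun $o$. A *condition* is a propositional combination of nouns using $\wedge$, $\to$ and $\vee$.

**Lemma 4.1.** *From a condition $\alpha$ one can compute, in polynomial time, a set $\Theta_\alpha\subseteq\mathcal A^\vee$ with the following properties.*

1. *$\Theta_\alpha$ intuitionistically entails $\forall x(o(x)\to\alpha(x))$.*
2. *Take any Kripke model with a constant domain of at least two elements, in which $o$ and $\alpha$ hold of every element at every world. It becomes a model of $\Theta_\alpha$ under a suitable interpretation of the fresh nouns and verbs.*
3. *$\Theta_\alpha$ contains at most one $\mathsf{Or}$-sentence, and none if $\alpha$ is disjunction-free.*

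*Proof.* Name each compound subformula of $\alpha$ by a fresh noun. State the equivalences defining these nouns, and state that $o$ implies the name of $\alpha$. This can be done with clauses of the forms
$$a\to c,\qquad a\wedge b\to c,\qquad (a\to b)\to c,\qquad a\to b\vee c,$$
where $a,b,c$ are nouns. The first is the sentence $\forall(a,c)$. Replace each of the others as follows, using a fresh verb $s$ for each clause. The same two fresh nouns $u,v$ serve for all clauses.

| Clause | Sentences |
|---|---|
| $a\wedge b\to c$ | $\forall(a,\exists(o,s)),\ \ \forall(b,\mathsf O(b,s)),\ \ \forall(\exists(b,s),c)$ |
| $(a\to b)\to c$ | $\forall(o,\mathsf O(o,s)),\ \ \forall(\exists(o,s),a),\ \ \forall(b,\mathsf O(b,s)),\ \ \forall(\mathsf O(b,s),c)$ |
| $a\to b\vee c$ | $\forall(a,\exists(o,s)),\ \ \mathsf{Or}(u,v),\ \ \forall(\exists(u,s),b),\ \ \forall(\exists(v,s),c)$ |

Part 3 is clear. For Part 1, we assume $o(x)$ and derive each clause at $x$.

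- In the first row, $a(x)$ gives some $y$ with $s(x,y)$. Then $b(x)$ gives $b(y)$, and $c(x)$ follows.
- In the second row, assume $a(x)\to b(x)$. For any $y$ with $s(x,y)$ we obtain, in turn, $o(y)$, $a(x)$, $b(x)$ and $b(y)$. Thus $\mathsf O(b,s)$ holds of $x$, and $c(x)$ follows.
- In the third row, $a(x)$ gives some $y$ with $s(x,y)$. The cases $u(y)$ and $v(y)$ give $b(x)$ and $c(x)$ respectively.

For Part 2, interpret each name by the subformula that it names, so that all the clauses hold.

In the first two rows, let $s(x,y)$ be forced exactly when $x=y$ and $a(x)$ is forced. Then $\exists(o,s)$, $\exists(b,s)$ and $\mathsf O(b,s)$ are equivalent to $a$, $a\wedge b$ and $a\to b$ respectively.

For the third row, fix distinct elements $d,d'$. At every world, let $u$ hold of $d$ alone and $v$ of all other elements. Let $s(x,d)$ be forced when $b(x)$ is, let $s(x,d')$ be forced when $c(x)$ is, and let $s$ hold of no other pairs. Then $\exists(o,s)$, $\exists(u,s)$ and $\exists(v,s)$ are equivalent to $b\vee c$, $b$ and $c$ respectively.

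In each row the sentences now hold. ∎

**Programs.** A *program* has registers $\bar z=z_1,\ldots,z_k$, finitely many states, and finitely many instructions. There is an initial state $q_0$ and an accepting state $q_+$. An *instruction* is a tuple $(q,\gamma,\bar\tau,q')$, where $q$ and $q'$ are states. The *guard* $\gamma$ and the *updates* $\bar\tau=\tau_1,\ldots,\tau_k$ are conditions in $\bar z$. We assume that some instruction leaves $q_0$.

A *path* is a finite sequence of instructions, starting at $q_0$, in which each instruction starts where its predecessor ends. It is *accepting* if it ends at $q_+$.

Let $H$ be a Heyting algebra, and let $\bar a\in H^k$ be the initial register values. Each instruction along a path evaluates its guard on the current values $\bar c$, and then replaces $\bar c$ by $\bar\tau(\bar c)$. The path is *open* for $(H,\bar a)$ if every guard takes the value $1$. It is *valid* if it is open for all $(H,\bar a)$.

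**Lemma 4.2.** *From a program $\Pi$ one can compute, in polynomial time, a classically valid $\mathcal A^\vee$-sequent $S_\Pi$ with the following properties.*

1. *If $\Pi$ has a valid accepting path, then $S_\Pi$ is intuitionistically valid.*
2. *Let $W$ be a rooted poset with at least two points, and let $\bar a\in\mathrm{Up}(W)^k$. If no accepting path is open for $(\mathrm{Up}(W),\bar a)$, then $S_\Pi$ fails in a Kripke model with constant domain.*
3. *$S_\Pi$ has at most one $\mathsf{Or}$-premise. If $\Pi$ is disjunction-free, then $S_\Pi$ is an $\mathcal A$-sequent.*

*Proof.* Treat the registers and states as nouns. Take further nouns $h$ and $b$, a noun $z_i'$ for each register, and nouns $m_j,n_j$ for each instruction $j$. Take one verb $r$. The conclusion of $S_\Pi$ is $\forall(q_0,h)$. The premises include
$$
\begin{aligned}
&\forall(q_0,o),\qquad \forall(o,\mathsf O(o,r)), &&(6)\\
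&\forall(z_i,\mathsf O(z_i',r)),\qquad \forall(\exists(z_i',r),z_i) \quad\text{for each } i, &&(7)\\
&\forall(n_j,\exists(m_j,r))\quad\text{for each } j, &&(8)\\
&\forall(q_+,h),\qquad\forall(\exists(h,r),h). &&(9)
\end{aligned}
$$
The remaining premises are $\Theta_\alpha$. Here $\alpha$ is the conjunction of $(h\to b)\to h$ with the following two conditions for each instruction $j=(q,\gamma,\bar\tau,q')$:
$$q\wedge\gamma(\bar z)\to n_j,\qquad\quad m_j\to\Big(q'\wedge\bigwedge_i\big(z_i\leftrightarrow\tau_i(\bar z')\big)\Big).\tag{10}$$

Part 3 follows from Lemma 4.1. The sequent is classically valid because $(h\to b)\to h$ classically entails $h$.

*Part 1.* Suppose that a world $w$ forces the premises and $q_0(x_0)$. Let $H=\mathrm{Up}(\{v:v\ge w\})$. For a noun $p$ and an element $x$ of the domain of $w$, let $\|p(x)\|\in H$ be the set of worlds $v\ge w$ forcing $p(x)$. Run the valid accepting path $j_1\cdots j_N$ from the values $\bar c_0=\|\bar z(x_0)\|$. Let $\bar c_t$ be the values after $t$ steps.

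We find elements $x_0,\ldots,x_N$ in the domain of $w$ such that:

- $w$ forces $r(x_{t-1},x_t)$ for $t\ge1$;
- $w$ forces of $x_t$ both $o$ and the state reached after $t$ steps;
- $\|\bar z(x_t)\|=\bar c_t$.

Suppose that $x_t$ has been found, and let $j=j_{t+1}$. By Lemma 4.1, $w\Vdash\alpha(x_t)$. The guard of $j$ has value $1$ at $\bar c_t$, so (10) gives $w\Vdash n_j(x_t)$. By (8), there is $x_{t+1}$ such that $w$ forces $r(x_t,x_{t+1})$ and $m_j(x_{t+1})$. By (6), it also forces $o(x_{t+1})$.

The two sentences in (7) give the two inclusions in
$$\|z_i'(x_{t+1})\|=\|z_i(x_t)\|.$$
The second condition in (10) now shows that $x_{t+1}$ has the required state and values.

Finally, $w\Vdash q_+(x_N)$. By (9), $w$ forces $h$ of $x_N,x_{N-1},\ldots,x_0$ in turn.

*Part 2.* Take $W$ as the set of worlds, and the set of all paths as the constant domain. This domain has at least two elements. At every world, let $r$ relate each path to its extensions by one instruction.

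Run each path $\pi$ from $\bar a$. Let $G(\pi)\in\mathrm{Up}(W)$ be the intersection of its guard values, with $G(\pi)=W$ for the empty path. Each noun is forced of $\pi$ on the following set of worlds.

| Noun | Set of worlds |
|---|---|
| $z_i$ | the value of register $i$ after $\pi$ |
| $z_i'$ | its value before the last instruction of $\pi$ ($\emptyset$ if $\pi$ is empty) |
| a state $q$ | $G(\pi)$ if $\pi$ ends at $q$, and otherwise $\emptyset$ |
| $m_j$ | $G(\pi)$ if the last instruction of $\pi$ is $j$, and otherwise $\emptyset$ |
| $n_j$ | $G(\pi j)$ if $\pi j$ is a path, and otherwise $\emptyset$ |
| $o$ | $W$ |
| $b$ | $\emptyset$ |
| $h$ | all worlds except the root |

The sentences (6)–(8) and the conditions (10) hold by construction. If $\pi$ is accepting then it is not open, so $G(\pi)$ omits the root. This gives the first sentence of (9). The second holds because $h$ has the same value at all elements.

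Since $W$ has at least two points, every world has a world at or above it that forces $h$. So $h\to b$ is forced nowhere, and $(h\to b)\to h$ is forced everywhere.

By Lemma 4.1, the model expands to a model of all the premises. Its root forces $q_0$, but not $h$, of the empty path. ∎

## 5 $\mathcal A$: no elementary procedure

Without disjunction, the registers of a program can take only finitely many values from a given start, by Lemma 3.1. We show that a small program can nevertheless count up to $N_n$.

**Numerals.** Let $n\ge1$, and let $a_0,\ldots,a_n$ be arbitrary elements of a Heyting algebra. For $d<n$, put
$$\beta_d^0(x)=x\to a_d,\qquad\quad \beta_d^1(x)=(x\to a_d)\to a_{d+1}.$$
Write $v[u]$ for the coefficient of $2^u$ in the binary expansion of $v$. For $v<N_d$, define the *numeral* $\langle v\rangle_d$ by
$$\langle0\rangle_0=1,\qquad\quad \langle v\rangle_{d+1}=\bigwedge_{u<N_d}\beta_d^{\,v[u]}\big(\langle u\rangle_d\big).$$
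We use three kinds of guard, each of which makes a claim about numbers.

| Guard | Claim |
|---|---|
| $\langle v\rangle_{d+1}\to\beta_d^{\,b}(\langle u\rangle_d)$ | $v[u]=b$ |
| $\langle v\rangle_n\to\langle v'\rangle_n$ | $v=v'$ |
| $\langle v\rangle_n\wedge\langle v'\rangle_n\to a_n$ | $v\ne v'$ |

**Lemma 5.1.** *A guard whose claim is true has value $1$ in every Heyting algebra, for all $a_0,\ldots,a_n$. Moreover, there are a rooted poset $W_n$ with at least two points, and elements $a_0,\ldots,a_n\in\mathrm{Up}(W_n)$, for which no guard with a false claim has value $1$.*

*Proof.* The first statement is immediate for the first two kinds of guard. For the third, choose a bit at which $v$ and $v'$ differ, and use
$$\beta^0_{n-1}(x)\wedge\beta^1_{n-1}(x)\le a_n.$$

Let $W_n$ consist of a root together with the pairs $(d,v)$, where $d\le n$ and $v<N_d$. Call $d$ the *level* of $(d,v)$. The order on pairs is generated by
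$$(d+1,v)<(d,u)\quad\text{whenever } v[u]=1.$$
Let $a_d$ be the set of worlds having no world of level $d$ at or above them. For any $X\in\mathrm{Up}(W_n)$, we then have
$$w\in (X\to a_d)\iff\text{no world of level $d$ at or above $w$ lies in } X.\tag{11}$$

We claim that $(d,v)$ is the one and only world of level $d$ in $\langle v\rangle_d$. This is clear for $d=0$. Assume it for $d$. By (11), the world $(d+1,v)$ lies in $\beta_d^0(\langle u\rangle_d)$ exactly when $v[u]=0$.

No other world of level $d+1$ lies above $(d+1,v)$. So, by (11) at level $d+1$, this world lies in $\beta_d^1(\langle u\rangle_d)$ exactly when it does not lie in $\beta_d^0(\langle u\rangle_d)$. The claim for $d+1$ follows.

Consequently, a guard of the first kind with a false claim fails at $(d+1,v)$. A guard of the second or third kind with a false claim fails at $(n,v)$. For the third kind, note that $(n,v)\notin a_n$. ∎

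**Counting.** Our programs keep $a_0,\ldots,a_n$ in registers that never change. They also have registers $\mathit{zero}_d$, $y_d$ and $t_d$. The constant $1$ is written as $a_0\to a_0$, and an unspecified guard is $1$.

We define subprograms $\mathit{Next}_d(x)$ with two exits, *done* and *overflow*. Assume that $\mathit{zero}_{d'}$ holds $\langle0\rangle_{d'}$ for all $d'<d$. If register $x$ holds $\langle v\rangle_d$, then $\mathit{Next}_d(x)$ is to replace it by $\langle (v+1)\bmod N_d\rangle_d$. It is to leave by *overflow* exactly when $v=N_d-1$.

The subprogram $\mathit{Next}_0(x)$ simply leaves by *overflow*. The subprogram $\mathit{Next}_{d+1}(x)$ keeps a carry bit $c$ in its state and proceeds as follows.

1. Set $y_d:=\mathit{zero}_d$, $\ t_d:=1$ and $c:=1$.
2. Choose $b\in\{0,1\}$, with guard $x\to\beta_d^{\,b}(y_d)$. Set $t_d:=t_d\wedge\beta_d^{\,b\oplus c}(y_d)$, and then $c:=b\cdot c$.
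3. Run $\mathit{Next}_d(y_d)$. If it leaves by *done*, return to Step 2.
4. Set $x:=t_d$. Leave by *overflow* if $c=1$, and by *done* otherwise.

Suppose that every guard chosen makes a true claim. By induction on $d$, the register $y_d$ runs through $\langle0\rangle_d,\ldots,\langle N_d-1\rangle_d$. Step 2 reads the corresponding bits of $v$ and adds one in binary. So the subprogram behaves as specified. At every choice, exactly one alternative makes a true claim.

The registers $\mathit{zero}_d$ are filled in increasing order of $d$, beginning with $\mathit{zero}_0:=1$. For $\mathit{zero}_{d+1}$, use the same loop with Step 2 replaced by $t_d:=t_d\wedge\beta_d^0(y_d)$, and store the result. Each of these loops contains one copy of $\mathit{Next}_d$, so all the subprograms have size polynomial in $n$.

**Theorem 5.2.** *Intuitionistic validity is Tower-complete both for $\mathcal A$ and for $\mathcal C$. It remains Tower-hard for classically valid $\mathcal A$-sequents.*

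*Proof.* The upper bound is Theorem 3.6.

Fix a problem in Tower. From an instance we can compute, in elementary time, a number $n\ge1$ and a counter machine that halts with the correct answer in fewer than $N_n$ steps.

Simulate this machine by a disjunction-free program $\Pi$. The program first fills the registers $\mathit{zero}_d$. It represents each counter by two registers, both initially set to $\mathit{zero}_n$. They hold the numerals for the numbers of increments and of decrements made so far.

An increment applies $\mathit{Next}_n$ to the first register. A test offers two instructions. The branch for zero has the guard claiming that the two numbers are equal. The other branch has the guard claiming that they differ, and continues by applying $\mathit{Next}_n$ to the second register. No overflow occurs at level $n$ during the run. The final states have no outgoing instructions.

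The choices that make true claims determine a path $\pi$ which follows the run of the machine. By Lemma 5.1, $\pi$ is valid. So if the machine accepts, $S_\Pi$ is intuitionistically valid.

Now use the algebra $\mathrm{Up}(W_n)$ and the elements $a_d$ of Lemma 5.1, with arbitrary initial values in the other registers. A path that departs from $\pi$ makes a false claim at its first departure, and so it is not open. If the machine rejects, no accepting path is therefore open. By Lemma 4.2, $S_\Pi$ is not intuitionistically valid.

In both cases $S_\Pi$ is a classically valid $\mathcal A$-sequent. ∎

## 6 $\mathcal A^\vee$: no decision procedure

With disjunction, two registers suffice to count without bound. We use the Rieger–Nishimura recursion [10]:
$$\sigma(c,d)=(c\vee d,\ d\to c).$$
Given elements $c_0,d_0$ of a Heyting algebra, put $(c_{k+1},d_{k+1})=\sigma(c_k,d_k)$. The following facts are standard.

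**Lemma 6.1.** *In every Heyting algebra, $k\le l$ implies $c_k\le c_l$. There are an infinite rooted poset $W$ and elements $c_0,d_0\in\mathrm{Up}(W)$ for which the converse also holds.*

*Proof.* The first statement is immediate.

For the second, let $W$ consist of a root and points $w_0,w_1,\ldots$, where $w_k<w_l$ exactly when $l\le k-2$. Start with $c_0=\emptyset$ and $d_0=\{w_0\}$. We claim that
$$c_k=\{w_l:l<k\},\qquad d_k=\{w_l:l\le k-2\}\cup\{w_k\}.$$
Assume this for $k$. Then $c_k\cup d_k=\{w_l:l\le k\}$, as required. Moreover $d_k\setminus c_k=\{w_k\}$, so $d_k\to c_k$ consists of the worlds not at or below $w_k$. These are $w_0,\ldots,w_{k-1}$ and $w_{k+1}$, as required.

Thus the sets $c_k$ increase strictly. ∎

**Theorem 6.2.** *Intuitionistic validity of $\mathcal A^\vee$-sequents is $\Sigma^0_1$-complete, and hence undecidable. This remains true for classically valid sequents with at most one $\mathsf{Or}$-premise.*

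*Proof.* Membership in $\Sigma^0_1$ follows from Kripke's completeness theorem.

Given a counter machine, construct a program $\Pi$ with two pairs of registers, $(c^+,d^+)$ and $(c^-,d^-)$, for each counter. The first instruction copies one pair into the other three. Call the common value $(c_0,d_0)$. The steps of the machine are translated as follows.

| Step | Guard | Update |
|---|---|---|
| increment | $c^+\to c^+$ | apply $\sigma$ to $(c^+,d^+)$ |
| test, with result zero | $c^+\to c^-$ | none |
| test, with result non-zero, and decrement | $c^-\vee d^-\to c^+$ | apply $\sigma$ to $(c^-,d^-)$ |

After $k$ increments and $l\le k$ decrements of a counter, its pairs hold $(c_k,d_k)$ and $(c_l,d_l)$. The two test guards then have the values
$$c_k\to c_l\qquad\text{and}\qquad c_{l+1}\to c_k.$$

By Lemma 6.1, the first is $1$ in every Heyting algebra if $k=l$, and the second is $1$ in every Heyting algebra if $l<k$. So every initial segment of the run gives a valid path. If the machine accepts, $S_\Pi$ is intuitionistically valid.

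For the algebra and initial values supplied by Lemma 6.1, these guards are $1$ only in the cases just stated. The open paths are then exactly those that follow the run. If the machine does not accept, no accepting path is open, and $S_\Pi$ is not intuitionistically valid.

By Lemma 4.2, $S_\Pi$ is classically valid and has at most one $\mathsf{Or}$-premise. ∎

The countermodels in Theorems 5.2 and 6.2 have constant domains. Both lower bounds therefore hold for the logic of constant domains as well.

The disjunctive premise can also be replaced by an instance of excluded middle. In our countermodels, $v$ is the complement of $u$ at every world. So $\mathsf{Or}(u,v)$ may be exchanged for $\forall(\neg u,v)$ together with $\forall x(u(x)\vee\neg u(x))$. Thus the decidable logic of Section 3 becomes undecidable if excluded middle is assumed for a single noun.

**Corollary 6.3.** *The classically valid $\mathcal A^\vee$-sequents that have no proof without classical* reductio *do not form a recursively enumerable set. For the $\mathcal A^\vee$-sequents that have such a proof, no computable function of the sequent bounds the size of the shortest one.*

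*Proof.* Either an enumeration or a bound, combined with a search through intuitionistic proofs, would decide the restricted problem of Theorem 6.2. ∎

We turn finally to modal logic. Read a modal formula $\phi$ as a first-order formula $\phi(x)$, taking $\Box e$ to be $\mathsf O(e,r)$ and $\Diamond e$ to be $\exists(e,r)$, for one fixed verb $r$. The theorems of IK [3] are exactly the $\phi$ for which $\forall x\,\phi(x)$ is intuitionistically valid [19]. Say that $\psi$ is a *global consequence* of $\phi$ if $\forall x\,\phi(x)$ intuitionistically entails $\forall x\,\psi(x)$.

**Corollary 6.4.** *Global consequence in IK is undecidable, even for formulas without negation or $\bot$. For disjunction-free formulas it is Tower-complete.*

*Proof.* The sentences (6)–(9) use just one verb. Let $\phi$ be the conjunction of the corresponding modal implications with $o\to\alpha$, and let $\psi$ be $q_0\to h$. The proof of Lemma 4.2 applies to this pair, with no need for Lemma 4.1. The programs of Theorems 5.2 and 6.2 then give the lower bounds.

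For disjunction-free formulas, global consequence is validity of the $\mathcal C$-sequent $\forall(\neg\bot,\phi)\Rightarrow\forall(\neg\bot,\psi)$. So Theorem 3.6 gives the upper bound. ∎

The lower bounds are unchanged if global consequence is defined as derivability from $\phi$ and the theorems of IK by *modus ponens* and necessitation. That relation is sound for ours. In the other direction, Part 1 of Lemma 4.2 uses $\phi$ only at $x_0,\ldots,x_N$. It therefore shows that $\bigwedge_{t\le N}\Box^t\phi\to\psi$ is a theorem of IK.

## 7 Relation to other work

**Relational syllogistics.** Our notation, and the question of when *reductio* is needed, come from Pratt-Hartmann and Moss [14]. Their rule also covers negation introduction, and their direct rules need only be classically sound. So their distinction between direct and indirect proof differs from the one studied here. Kruckman and Moss [7] treat nested terms under classical semantics. Their largest language, $\mathcal L_{5.5}$, is syntactically part of $\mathcal C$.

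Classically equivalent phrasings can differ intuitionistically, and our results depend on the phrasing. Read symbol by symbol, the term $\forall(\bar q,\bar r)$ of [14] is equivalent to $\mathsf O(\neg\neg q,r)$. We claim no lower bound for that reading. Also, $\mathcal C$ negates terms but not verbs, so it renders *does not $r$ every $q$* as $\neg\forall(q,r)$.

The form *whatever $r$s only $q$s is a $p$* is indispensable for the lower bounds in $\mathcal A$ and $\mathcal A^\vee$. The other five forms are equivalent to coherent sentences, for which classical and intuitionistic consequence coincide (see [12]).

**Fragments of intuitionistic predicate logic.** The closest earlier undecidability theorem is that of Kontchakov, Kurucz and Zakharyaschev [6] for the two-variable fragment. Rybakov and Shkatov [16] sharpened it to a single monadic predicate letter. Those results allow formulas of arbitrary shape. Theorem 6.2 lets the vocabulary grow, but uses six fixed shapes, all of them translations of modal formulas of depth at most one.

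Schubert, Urzyczyn and Walukiewicz-Chrząszcz [18] proved a non-elementary lower bound for formulas built from $\forall$ and $\to$ in which all quantifiers occur positively. Their formulas are nested to unbounded depth, whereas the sentences of $\mathcal A$ are flat.

**Modal and description logics.** Theoremhood in IK is decidable [5, 19]. Decision procedures have also been given for its transitive extensions IS4 [4] and IK4 [13]. We know of no earlier proof that global consequence in IK is undecidable.

In the language of description logic, Corollary 6.4 concerns $\mathcal{ALC}$ interpreted by its translation into intuitionistic predicate logic, one of the readings proposed by de Paiva [11]. Under that reading, subsumption with respect to general concept inclusions is undecidable, already with one role.

Global consequence was known to be undecidable for the classical product logic $\mathrm K\times\mathrm K$ [8], and for certain many-valued modal logics [22]. Vidal's proofs for the latter, like ours, pass data along a relation inside truth values.

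**Sources of the methods.** Ladders of the Rieger–Nishimura kind have long been used to encode counter machines in superintuitionistic calculi (see [1]). There the axioms are closed under substitution, while our premises are not. The nested numerals of Section 5 follow Stockmeyer's method of counting [20].

## 8 Conclusions

The table compares the two semantics for our flat fragments.

| Fragment | Classical validity | Intuitionistic validity |
|---|---|---|
| $\mathcal A$ | in ExpTime [14] | Tower-complete |
| $\mathcal A^\vee$ | in ExpTime [14] | undecidable ($\Sigma^0_1$-complete) |

The upper bound for $\mathcal A$ extends to all of $\mathcal C$, with its nested terms, term negation and three determiners. It rests on the finiteness of disjunction-free intuitionistic logic in finitely many letters. One disjunctive premise removes that finiteness. For arguments in $\mathcal A^\vee$, we can decide in exponential time whether the conclusion follows classically, but no algorithm decides whether classical *reductio* is needed to reach it.
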